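# SELECTIVE BLOCK-ITERATIVE PROJECTIONS: HOW THE NUMBER OF BLOCKS GOVERNS THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** *We study the scheme that passes through $s$ blocks of constraints and projects onto the remotest set of each block. The sets are finitely many closed subspaces of a Hilbert space, the initial error lies in the sum of their orthogonal complements, and no inertia or relaxation is used. In this setting the error of cyclic projections is known to be $O(k^{-1/2})$, and that of remotest projections $O(k^{-0.182})$. We show that their combination can be slower than both. As $s\to\infty$, its worst-case exponent has exact order $1/\log s$ if the blocks are fixed, and exact order $1/s$ if they may change between iterations. A Halpern term restores the exponent $1/2$ for every $s$, also for convex sets under a multiplier condition and with sufficiently small inertia.*

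**Key words:** Block-iterative scheme · selective technique · remotest projection · greedy algorithm · rate of convergence.

**2020 AMS Classification:** 41A25, 41A65, 46C05, 47J25, 65F10.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C_i$, $i\in L:=\{1,\dots,m\}$, be closed linear subspaces of $H$. Denote by $P_i$ the projection onto $C_i$ and put $C:=\cap_{i\in L}C_i$. We consider the problem of computing $p=P_Cx^0$ for a given $x^0\in H$ by means of the $P_i$.

Building on the block-iterative methods of Aleyner and Reich [1] and the selective technique of Cegielski and Zalas [4], Anh [2] proposed a common fixed point scheme in which $L$ is covered, at iteration $k$, by $s$ blocks $L_1^k,\dots,L_s^k$. For projections, with inertial parameter $0$ and relaxation parameter $1$, it reads

$$y^{k,0}=x^k,\qquad y^{k,t}=P_{i(k,t)}y^{k,t-1}\quad(t=1,\dots,s),\qquad x^{k+1}=y^{k,s},\tag{1.1}$$

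where

$$i(k,t)\in\arg\max_{i\in L_t^k}\|P_iy^{k,t-1}-y^{k,t-1}\|.\tag{1.2}$$

The analysis in [2] uses no regularity of the family and gives no rate. Linear rates for related controls were obtained by Kolobov, Reich and Zalas [10] under bounded linear regularity. Without regularity, convergence can be arbitrarily slow (see [3]), so the starting point must be restricted. The usual restriction, which holds on a dense subspace of $H$, is

$$x^0-p=\sum_{i\in L}w_i,\quad w_i\in C_i^\perp;\qquad\text{we then put } B:=\sum_{i\in L}\|w_i\|.\tag{1.3}$$

Under (1.3), two extreme cases of (1.1)–(1.2) have been studied.

When the blocks are fixed singletons, the scheme is the method of cyclic projections. Borodin and Kopecká [3] proved the rate $O(k^{-1/(4m\sqrt m+2)})$. Reich and Zalas [13] improved it to the optimal $O(k^{-1/2})$ for every $m$.

When $s=1$, the scheme is the method of remotest projections, which is a pure greedy algorithm [3]. DeVore and Temlyakov [5] proved the rate $O(k^{-1/6})$ for that algorithm, and Sil'nichenko [14] raised the exponent to about $0.182$. Klusowski and Siegel [9] showed that his exponent is sharp for general dictionaries.

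In both cases the exponent is bounded below by an absolute constant. We ask whether this remains true between the two extremes, and whether the freedom to change the blocks has a cost. To our knowledge, neither question has been considered.

Let $\gamma_{\rm var}(s)$ be the supremum of all $\gamma$ such that $\|x^k-p\|=O(k^{-\gamma})$ for every $H$, every finite family of closed subspaces, and every sequence (1.1)–(1.2) with $s$ blocks that satisfies (1.3). Define $\gamma_{\rm fix}(s)$ in the same way, with blocks that do not depend on $k$. We prove that, for all sufficiently large $s$,

$$\frac1{48\ln(6s^2)}\le\gamma_{\rm fix}(s)\le\frac{44}{\ln s},\qquad\qquad\frac1{4s+2}\le\gamma_{\rm var}(s)\le\frac{175}{s}.\tag{1.4}$$

The left inequalities hold for every $s\ge1$ and come with error bounds independent of $m$. The right inequalities come from infinite-dimensional examples. In the example with fixed blocks, all blocks but one are singletons. Thus one selective step per iteration can bring the exponent of cyclic projections from $1/2$ arbitrarily close to $0$.

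Section 2 contains two lemmas on representing operators by projections. In Section 3 we prove (1.4). Section 4 shows that the Halpern form of the scheme in [2] has exponent $1/2$ for every $s$, under the analogue of (1.3) for convex sets.

## 2. Preliminaries

We use the following conventions.

- Blocks are nonempty, and a subspace may occur in the family under several indices.
- A complex Hilbert space is regarded as a real one, with the real part of its inner product.
- For an integer $n\ge4$, we put $\Sigma_n:=\{e^{-\delta+\mathrm i\phi}:4|\phi|/n\le\delta\le4/n\}$.

The first lemma is an operator form of a circulant construction known for Bargmann invariants (see [12]). The second is the standard dilation from Halmos' theory of two subspaces [6].

**Lemma 2.1** *Let $S$ be a normal operator on a complex Hilbert space $X$, with spectrum in $\Sigma_n$. Then some Hilbert space containing $X$ has closed subspaces $N_1,\dots,N_n$, with $N_n=X$, such that on $X$*

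$$P_{N_n}P_{N_{n-1}}\cdots P_{N_1}=S,\qquad P_{N_n}P_{N_1}P_{N_2}\cdots P_{N_{n-1}}=S^*.$$

*Moreover, $(I-S)X\subset\sum_tN_t^\perp$.*

*Proof.* Let $4|\phi|/n\le\delta\le4/n$, so that $|\phi|\le1$. Put $w=e^{(-\delta+\mathrm i\phi)/n}$ and $\zeta=e^{2\pi\mathrm i/n}$. Then

$$1-\operatorname{Re}w\le\frac\delta n+\frac{\phi^2}{2n^2}\le\frac5{n^2}\le1-\cos\frac{2\pi}n,$$

$$|\operatorname{Im}w|\le\frac{|w|\delta}4\le\frac n4(1-|w|)\le\cot\frac\pi n\,(1-\operatorname{Re}w).$$

So $w$ lies in the triangle with vertices $1,\zeta,\bar\zeta$. Apply the barycentric coordinates of this triangle to the principal root $W=S^{1/n}$. This gives positive operators $R_0,R_+,R_-$ with sum $I$ and $W=R_0+\zeta R_++\bar\zeta R_-$. The maps

$$V_t=(R_0^{1/2},\ \bar\zeta^{\,t}R_+^{1/2},\ \zeta^tR_-^{1/2}):X\to X^3$$

are isometries with $V_n=V_0$ and $V_t^*V_{t-1}=W$. Identify $X$ with $V_0X$ and put $N_t=V_tX$. Since $P_{N_t}=V_tV_t^*$, both formulas follow. Finally, $x-Sx$ is the sum of the $n$ steps in the first product, and step $t$ lies in $N_t^\perp$. □

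**Lemma 2.2** *Let $0\le Q\le I$ be a self-adjoint operator on a real Hilbert space $X$, and identify $X$ with $X\oplus\{0\}$. There is a closed subspace $G\subset X\oplus X$ such that, for all $x\in X$,*

$$\|P_Gx-x\|^2=\langle Qx,x\rangle,\qquad P_XP_Gx=(I-Q)x.$$

*Proof.* Take for $G$ the range of the isometry $((I-Q)^{1/2},Q^{1/2})$. □

When these lemmas are applied several times to the same $X$, we take the added spaces to be mutually orthogonal. All the formulas then hold in a single Hilbert space.

## 3. Main results

We consider the following scheme.

**Selective scheme:**

**St.0** Take $x^0$ satisfying (1.3) and an integer $s\ge1$. Set $k:=0$.

**St.1** Choose blocks with $L_1^k\cup\dots\cup L_s^k=L$.

**St.2** Compute $x^{k+1}$ by (1.1)–(1.2), breaking ties arbitrarily. Set $k:=k+1$ and go to St.1.

We call the blocks *fixed* if $L_t^k=L_t$ for all $k$. The scheme commutes with translation by $p$, so in the proofs we assume $p=0$. Put

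$$d^{k,t}=y^{k,t-1}-y^{k,t},\qquad\rho_k=\Big(\sum_{t=1}^s\|d^{k,t}\|^2\Big)^{1/2},\qquad a_k=\|x^k\|^2 .$$

Then $d^{k,t}\in C_{i(k,t)}^\perp$, $a_k-a_{k+1}=\rho_k^2$ and $a_0\le B^2$.

**Lemma 3.1** *Let $p=0$. For all $k,l\ge0$,*

$$|\langle x^0,x^k\rangle|\le\sqrt s\,B\rho_k,\qquad|\langle x^l-x^{l+1},x^k\rangle|\le s\rho_l\rho_k.\tag{3.1}$$

*If the blocks are fixed, then also*

$$|\langle x^{l+1},x^{k+1}\rangle-\langle x^l,x^k\rangle|\le3\rho_l\rho_k.\tag{3.2}$$

*Proof.* Each $i$ belongs to some $L_t^k$. By (1.2),

$$\operatorname{dist}(x^k,C_i)\le\|x^k-y^{k,t-1}\|+\|d^{k,t}\|\le\sqrt s\,\rho_k .$$

Hence $|\langle w,x^k\rangle|\le\sqrt s\,\rho_k\|w\|$ for all $w\in C_i^\perp$. Apply this to the $w_i$ and to the $d^{l,t}$, and use $\sum_t\|d^{l,t}\|\le\sqrt s\,\rho_l$. This gives (3.1).

If the blocks are fixed, the index $i(l,t)$ is a candidate at step $(k,t)$. Therefore

$$|\langle d^{l,t},y^{k,t-1}\rangle|\le\|d^{l,t}\|\operatorname{dist}(y^{k,t-1},C_{i(l,t)})\le\|d^{l,t}\|\,\|d^{k,t}\|,$$

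and likewise with $k$ and $l$ interchanged. Now sum the identity

$$\langle y^{l,t},y^{k,t}\rangle-\langle y^{l,t-1},y^{k,t-1}\rangle=\langle d^{l,t},d^{k,t}\rangle-\langle d^{l,t},y^{k,t-1}\rangle-\langle d^{k,t},y^{l,t-1}\rangle$$

over $t$, and apply the Cauchy–Schwarz inequality. □

The first estimate adapts the argument of [5], as does [3, Theorem 4].

**Theorem 3.2** *Every sequence generated by the selective scheme satisfies*

$$\|x^k-p\|\le B\,(2k+1)^{-1/(4s+2)},\qquad k\ge0.$$

*Proof.* By scaling, let $B=1$. It suffices to consider indices with $a_k>0$. Put $B_k=1+\sqrt s\sum_{l<k}\rho_l$ and $q_k=\rho_k^2/a_k$. Writing $x^k=x^0-\sum_{l<k}(x^l-x^{l+1})$ and using (3.1), we get $a_k\le\sqrt s\,B_k\rho_k$. Hence

$$B_{k+1}\le(1+sq_k)B_k,\qquad a_{k+1}=(1-q_k)a_k .$$

Since $(1+sq_k)(1-q_k)^s\le1$, it follows that $a_k^sB_k\le1$. Thus $q_k\ge a_k/(sB_k^2)\ge a_k^{2s+1}/s$, and

$$a_{k+1}^{-(2s+1)}\ge a_k^{-(2s+1)}\big(1+(2s+1)q_k\big)\ge a_k^{-(2s+1)}+2 .$$

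Induction on $k$ finishes the proof. □

The constant in (3.2) does not depend on $s$. We exploit this by comparing iterates at a constant lag. The first term in (3.3) below is estimated as in Jones' convergence proof [7].

**Theorem 3.3** *If the blocks are fixed, every sequence generated by the selective scheme satisfies*

$$\|x^k-p\|\le\sqrt2\,B\,k^{-1/(48\ln(6s^2))},\qquad k\ge1.$$

*Proof.* Let $k,h\ge1$ and write $a_k=\langle x^k-x^{k+h},x^k\rangle+\langle x^k,x^{k+h}\rangle$. Use (3.1) for the first term. For the second, apply (3.2) $k$ times and then (3.1). This gives

$$a_k\le s\rho_k\sum_{l=k}^{k+h-1}\rho_l+3\sum_{l<k}\rho_l\rho_{l+h}+\sqrt s\,B\rho_h.\tag{3.3}$$

Put $q=6s^2$ and fix $n\ge1$. Define

$$K=2s^2n,\qquad\Delta=a_n-a_{qn}=\sum_{n\le l<qn}\rho_l^2,\qquad\beta_n=n^{-1/2}\Big(\sqrt s\,B+3\sum_{l<n}\rho_l\Big).$$

Choose $k\in[K,2K)$ with $\rho_k^2\le\Delta/K$, and let $h\in[n,2n)$. Then $k+h<3K=qn$. The Cauchy–Schwarz inequality gives three bounds.

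- The first term of (3.3) is at most $s\sqrt{\Delta/K}\sqrt{2n\Delta}=\Delta$.
- The part of the second term with $l\ge n$ is at most $3\Delta$.
- For $0\le l<n$, the average of $\rho_{l+h}$ over the $n$ values of $h$ is at most $\sqrt{\Delta/n}$.

Averaging (3.3) over $h$, we obtain $a_{qn}\le a_k\le4\Delta+\beta_n\sqrt\Delta$. Consequently

$$a_n\le5\Delta+\beta_n\sqrt\Delta\le6\Delta+\beta_n^2/4.\tag{3.4}$$

Also $\beta_{qn}\le q^{-1/2}\beta_n+3\sqrt\Delta$, so $\beta_{qn}^2\le2\beta_n^2/q+18\Delta$. Hence $V_n:=a_n+\beta_n^2/36$ satisfies

$$V_{qn}\le a_n-\frac\Delta2+\frac{\beta_n^2}{18q}.\tag{3.5}$$

By (3.4), $\Delta/2\ge\Delta/4\ge a_n/24-\beta_n^2/96$. As $q\ge6$,

$$V_{qn}\le\frac{23}{24}a_n+\Big(\frac1{96}+\frac1{108}\Big)\beta_n^2\le\frac{23}{24}V_n .$$

Since $\beta_1\le4\sqrt s\,B$, inequality (3.5) with $n=1$ gives $V_q\le1.15B^2$. Therefore, for $j\ge0$ and $q^j\le k<q^{j+1}$,

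$$a_k\le1.15B^2(23/24)^{j-1}\le2B^2e^{-(j+1)/24}\le2B^2k^{-1/(24\ln q)}.$$

This proves the theorem. □

We now show that both exponents have the right order in $s$. The first example passes the iterate along an orthonormal sequence, an idea familiar from divergent products of projections [11].

**Theorem 3.4** *Let $s\ge16$. There are $s$ closed subspaces of a Hilbert space, a unit vector $x^0$ satisfying (1.3), and a sequence of partitions of $L$ into singletons, using only two orders, for which*

$$\|x^k-p\|\ge e^{-6}k^{-175/s},\qquad k\ge1.$$

*Proof.* Let $n=\lfloor s/4\rfloor\ge s/5$, and let $X$ be the complex space $\ell^2$ with basis $b_0,b_1,\dots$. Put $\delta_j=2^{2-j}/n$ for $j\ge0$ and $\delta_{-1}=\delta_0$. The angles $\phi_j\in[0,2^{-j}]$ will be chosen below.

For $\sigma\in\{0,1\}$ and $j\ge0$ with $j\equiv\sigma\pmod2$, let $S_\sigma$ act on $\operatorname{span}\{b_j,b_{j+1}\}$ as $e^{-\delta_j}$ times the rotation through $\phi_j$ from $b_j$ towards $b_{j+1}$. Put also $S_1b_0=e^{-\delta_0}b_0$. Both operators are normal with spectrum in $\Sigma_n$.

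Apply Lemma 2.1 to each of them. List each of the resulting $2n$ subspaces twice, and add $s-4n$ copies of $X$. For each $\sigma$, one ordering of this list acts on $X$ as

$$T_\sigma=S_\sigma^2S_{1-\sigma}^*S_{1-\sigma}.$$

Let $j\equiv\sigma$. On the real plane spanned by $b_j,b_{j+1}$, the operator $S_{1-\sigma}^*S_{1-\sigma}$ equals $\operatorname{diag}(e^{-2\delta_{j-1}},e^{-2\delta_{j+1}})$. It induces an increasing map of the polar angle which fixes $0$ and $\pi/2$ and does not decrease the angles between them. The factor $S_\sigma^2$ then adds $2\phi_j$.

So the accumulated angle of $T_\sigma^{2^j}b_j$ is a continuous function of $\phi_j$ alone. It is $0$ for $\phi_j=0$ and at least $\pi/2$ for $\phi_j=2^{-j}$. Choose $\phi_j$ so that it equals $\pi/2$. Then

$$T_\sigma^{2^j}b_j=c_jb_{j+1},\qquad c_j\ge e^{-2^j(2\delta_j+2\delta_{j-1})}\ge e^{-24/n}.$$

Take $x^0=b_0\in(I-S_1)X$. By Lemma 2.1, (1.3) holds with $p=0$. Use the order $\sigma\equiv j$ for $2^j-1\le k<2^{j+1}-1$. Then $\|x^{2^j-1}\|\ge e^{-24j/n}$. The norms do not increase, so taking $j=1+\lfloor\log_2k\rfloor$ gives $\|x^k\|\ge e^{-6}k^{-35/n}$. □

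With fixed blocks, only the selection can make one iteration differ from another. In the next example the singleton blocks move a pulse along each of infinitely many lines, with little damping. Each line is slower than the preceding one by a factor of order $s$. The selective block follows the pulse and transfers a fixed fraction of it to the next line.

**Theorem 3.5** *There are absolute constants $c>0$ and $s_0$ with the following property. For every $s\ge s_0$ there are at most $2s$ closed subspaces of a Hilbert space, a partition of them into $s$ fixed blocks, all but one of which are singletons, and a point $x^0$ satisfying (1.3), such that*

$$\|x^k-p\|\ge c\,k^{-44/\ln s},\qquad k\ge1,$$

*however ties are broken.*

*Proof.* **Step 1. Construction.** Put

$$D=2\cdot10^5,\qquad\varepsilon=10^{-7}D^{-2},\qquad r=\lfloor(s-2)/4\rfloor,\qquad R=Dr .$$

Take $s_0$ so large that $r\ge D$ and $\sqrt R\ge500/\varepsilon$ for $s\ge s_0$. For $j\ge-1$ let

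$$\omega_j=R^{-j},\qquad\delta_j=\omega_j/r,\qquad\lambda_j=\varepsilon\delta_j,\qquad\text{so that }\ \omega_{j+1}=\delta_j/D.$$

Let $\nu$ be the distribution of a sum of four independent random variables, each uniform on $[-1/4,1/4]$. It is supported in $[-1,1]$. Let $X=\bigoplus_{j\ge0}H_j$, where each $H_j$ is the complex space $L^2(\nu)$. For real $\tau$, let $v_j(\tau)\in H_j$ be the unit vector $\phi\mapsto e^{\mathrm i\tau\phi}$. Then $\|v_j(\tau)-v_j(\tau')\|\le|\tau-\tau'|$ and $\langle v_j(\tau),v_j(\tau')\rangle=\kappa(\tau-\tau')$, where

$$\kappa(u)=\Big(\frac{\sin(u/4)}{u/4}\Big)^4,\qquad\max\{0,1-u^2/2\}\le\kappa(u)\le625(1+|u|)^{-4}.$$

Let $S$ act on $H_j$ as multiplication by $e^{-\delta_j+\mathrm i\omega_j\phi}$. It is normal with spectrum in $\Sigma_{4r}$, and

$$Sv_j(\tau)=e^{-\delta_j}v_j(\tau+\omega_j).$$

For $\tau\in\mathcal T:=\{r,r+1,\dots,2r\}$ define

$$h_j(\tau)=v_j(\tau)-v_{j+1}(0),\qquad Q_\tau x=\sum_{j\ge0}\lambda_j\langle x,h_j(\tau)\rangle h_j(\tau).$$

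Then $0\le Q_\tau\le I$, since $2\sum_{j\ge0}\lambda_j\le1$.

The first block consists of the $r+1$ subspaces that Lemma 2.2 assigns to the $Q_\tau$. The other blocks are singletons: first $X$, then the $4r$ subspaces that Lemma 2.1 assigns to $S$, and then $s-4r-2$ copies of $X$.

Take $x^0=Sv_0(0)$. The restriction of $S$ to $H_0$ has norm less than $1$, so $x^0\in(I-S)X$, and (1.3) holds with $p=0$. Write $z^k=x^{k-1}$ for $k\ge1$. The scheme becomes

$$z^{k+1}=S(I-Q_{\tau_k})z^k,\qquad\tau_k\in\arg\max_{\tau\in\mathcal T}\langle Q_\tau z^k,z^k\rangle.\tag{3.6}$$

**Step 2. Upper bounds for the transfers.** For $j\ge0$ and $k\ge1$ put $g_j^k=\lambda_j\langle z^k,h_j(\tau_k)\rangle$. Put also $g_j^0=0$ for $j\ge0$, $\tau_0=r$, $g_{-1}^0=1$, and $g_{-1}^k=0$ for $k\ge1$. By (3.6), the component of $z^k$ in $H_j$ is

$$z_j^k=f_j^k-\sum_{0\le l<k}g_j^lS^{k-l}v_j(\tau_l),\qquad f_j^k:=\sum_{0\le l<k}g_{j-1}^lS^{k-l}v_j(0).\tag{3.7}$$

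By induction, $g_j^k=0$ for $k\le j$. Use (3.7) for $j$ and $j+1$, together with the decay of $\kappa$ and $\tau_l\ge r$. For every $\tau\in\mathcal T$ we get

$$|\langle z^k,h_j(\tau)\rangle-\langle f_j^k,v_j(\tau)\rangle|\le\xi_j^k,\tag{3.8}$$

where

$$\xi_j^k=\sum_{0\le l<k}\Big[E\big(\delta_j(k-l)\big)|g_j^l|+\tilde E\big(\delta_j(k-l)\big)|g_{j+1}^l|\Big],$$

$$E(u)=e^{-u}+625(1+u/D)^{-4},\qquad\tilde E(u)=625(r+u/D)^{-4}.$$

For a scalar sequence $g$ let $\|g\|_j=\sum_{k\ge0}(1+\delta_jk)|g^k|$, and put $M_j=\|g_j\|_j$.

On $[0,\infty)$, the functions $(1+u)e^{-u}$, $(1+u)E(u)$ and $(1+u)\tilde E(u)$ have decreasing majorants with integrals at most $2$, $400D^2$ and $400D^2/r^2$, respectively. To see this, use $1+u\le D(1+u/D)$. Moreover,

$$1+\delta_jk\le(1+\delta_jl)\big(1+\delta_j(k-l)\big),\qquad\|g_{j+1}\|_j\le RM_{j+1}\le r^2M_{j+1}.$$

Comparing sums with integrals, we obtain

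$$\delta_j\sum_k(1+\delta_jk)\|f_j^k\|\le2\|g_{j-1}\|_j,\qquad\delta_j\|\xi_j\|_j\le400D^2(M_j+M_{j+1}).$$

By (3.8), $|g_j^k|\le\varepsilon\delta_j(\|f_j^k\|+\xi_j^k)$. Hence

$$M_j\le2\varepsilon\|g_{j-1}\|_j+\tfrac14(M_j+M_{j+1}).$$

These inequalities also hold when all sums are restricted to $k\le N$. The restricted $M_j$ are finite and vanish for $j\ge N$. If $M_{j+1}\le M_j$, the last inequality gives $M_j\le4\varepsilon\|g_{j-1}\|_j\le M_{j-1}$. We apply descending induction on $j$ and then let $N\to\infty$. Since $M_{-1}=1$, all $M_j$ are finite, and for $j\ge0$

$$M_j\le4\varepsilon\|g_{j-1}\|_j\le M_{j-1},\qquad\delta_j\sum_k\xi_j^k\le800D^2M_j.\tag{3.9}$$

**Step 3. Lower bounds for the transfers.** Put $\mu_j=\sum_k|g_j^k|$ and $A_j=\sum_kg_{j-1}^k$. We claim that for all $j\ge0$

$$\mu_{j-1}\le2A_j,\qquad M_{j-1}\le180A_j,\qquad\text{and, if }j\ge1,\quad A_j\ge\frac{\varepsilon}{15}A_{j-1}.\tag{3.10}$$

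For $j=0$ we have $A_0=\mu_{-1}=M_{-1}=1$. Suppose that (3.10) holds up to $j$. Then $\|g_{j-1}\|_j\le\mu_{j-1}+M_{j-1}/R\le3A_j$. By (3.9),

$$M_j\le12\varepsilon A_j,\qquad\delta_j\sum_k\xi_j^k\le10^{-3}A_j.\tag{3.11}$$

Let $v=v_j(0)$. Since $\|v-S^lv\|\le(\delta_j+\omega_j)l$, we have for each $l\ge0$

$$\delta_j\sum_{k=1}^l\|S^kv\|+\delta_j\sum_{k>l}\|S^{k-l}v-S^kv\|\le(2\delta_j+\omega_j)l\le\frac{3\delta_{j-1}l}{D}.$$

Multiplying by $|g_{j-1}^l|$ and summing over $l$ gives

$$\delta_j\sum_{k\ge1}\|f_j^k-A_jS^kv\|\le3M_{j-1}/D\le3\cdot10^{-3}A_j .$$

Put $\eta^k=\xi_j^k+\|f_j^k-A_jS^kv\|$. By (3.8) and (3.11), for all $k\ge1$ and $\tau\in\mathcal T$,

$$\big|\langle z^k,h_j(\tau)\rangle-A_je^{-\delta_jk}\kappa(\omega_jk-\tau)\big|\le\eta^k,\qquad\delta_j\sum_{k\ge1}\eta^k\le\frac{A_j}{100}.\tag{3.12}$$

As $\kappa\ge0$, it follows that $g_j^k\ge-\lambda_j\eta^k$. Therefore

$$\mu_j-A_{j+1}\le\varepsilon A_j/50.\tag{3.13}$$

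We now use the selection rule. The set $J=\{k:1<\delta_jk\le2\}$ has exactly $1/\delta_j=rR^j$ elements. For $k\in J$, some $\tau\in\mathcal T$ lies within $1/2$ of $\omega_jk$. Since $7/(8e^2)>1/9$, (3.12) gives

$$\max_{\tau\in\mathcal T}|\langle z^k,h_j(\tau)\rangle|\ge A_j/9-\eta^k,\qquad k\in J.\tag{3.14}$$

On the other hand, by (3.6), for every $\tau\in\mathcal T$,

$$\lambda_j\langle z^k,h_j(\tau)\rangle^2\le\langle Q_{\tau_k}z^k,z^k\rangle=\sum_{i\ge0}(g_i^k)^2/\lambda_i .$$

Multiply by $\lambda_j$, take square roots, use (3.14) and sum over $J$. This yields

$$\frac{\varepsilon A_j}{10}\le\mu_j+\sum_{0\le i<j}R^{(i-j)/2}\mu_i+\sum_{i>j}R^{(i-j)/2}\sum_{k\in J}|g_i^k|.\tag{3.15}$$

For $i<j$, (3.10) gives $\mu_i\le2(15/\varepsilon)^{j-1-i}A_j$. So the first sum is at most $4R^{-1/2}A_j$.

For $i>j$, (3.7), (3.9) and (3.11) give

$$|g_i^k|\le\lambda_i(\mu_{i-1}+2\mu_i+\mu_{i+1})\le4\lambda_iM_j\le\lambda_iA_j .$$

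So the second sum is at most $\varepsilon A_j\sum_{i>j}R^{(j-i)/2}\le R^{-1/2}A_j$.

Together the two sums are at most $\varepsilon A_j/100$. Thus $\mu_j\ge0.09\,\varepsilon A_j$, and (3.13) gives

$$A_{j+1}\ge0.07\,\varepsilon A_j\ge\varepsilon A_j/15.$$

Then $\mu_j\le2A_{j+1}$ by (3.13), and $M_j\le180A_{j+1}$ by (3.11). This proves (3.10) for $j+1$.

**Step 4. The rate.** We have $\|h_j(\tau)\|=\sqrt2$, and $\|z^k\|$ does not increase. Averaging (3.14) over $J$ and using (3.10), we get

$$\sqrt2\,\|z^{rR^j}\|\ge\frac{A_j}{10}\ge\frac1{10}\Big(\frac{\varepsilon}{15}\Big)^j .$$

Given $k\ge1$, take $j=1+\lfloor\log_Rk\rfloor$. Then $rR^j\ge k+1$, and hence

$$\|x^k\|=\|z^{k+1}\|\ge\frac{\varepsilon}{225}\,k^{-\ln(15/\varepsilon)/\ln R}.$$

Since $R\ge s$ and $\ln(15/\varepsilon)<44$, the proof is complete. □

**Remarks**

1. Theorems 3.2–3.5 give (1.4). Counting single projections instead of iterations does not change the exponents.

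2. For the subspaces and starting point of Theorem 3.5, cyclic projections converge as $O(k^{-1/2})$ by [13], and remotest projections as $O(k^{-0.182})$ by [3, 14]. For large $s$, the selective scheme is therefore polynomially slower than both on the same problem.

3. Theorem 3.4 involves no selection. It shows that the theorem of [13] depends on keeping the order fixed. If the $m$ subspaces may be reordered in each sweep, the worst-case exponent has exact order $1/m$.

4. The constants have not been optimized. The proof of Theorem 3.5 allows $s_0=10^{36}$, so that theorem describes the order in $s$ and gives no information for small $s$.

## 4. Application to a networked system

Suppose that user $i\in L$ of a network has a closed convex constraint set $C_i\subset H$, no longer assumed to be a subspace, and that $C=\cap_iC_i\neq\emptyset$. An operator consults $s$ groups of users in turn and seeks the feasible allocation $p=P_Cu$ nearest to a request $u$. This is the variational inequality of [2] with $Fx=x-u$. Assume the multiplier condition

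$$u-p=\sum_{i\in L}w_i,\qquad\langle w_i,z-p\rangle\le0\ \ \forall z\in C_i,\qquad B:=\sum_{i\in L}\|w_i\|.\tag{4.1}$$

For subspaces this is (1.3) with $x^0=u$.

Take $x^0=u$ and any $x^{-1}\in H$. The Halpern form [2, (3.30)] of the scheme, with weights $1/(k+2)$, is

$$y^{k,0}=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=\frac{u+(k+1)y^{k,s}}{k+2},\tag{4.2}$$

where $y^{k,1},\dots,y^{k,s}$ are computed as in (1.1)–(1.2). The standard argument for the relaxed greedy algorithm [5, 8] shows that it avoids the loss found in Section 3.

**Theorem 4.1** *Let (4.1) hold and let $0\le\theta_k\|x^k-x^{k-1}\|\le\varepsilon_k$. For any choice of $s$ blocks covering $L$ at each iteration, the sequence (4.2) satisfies*

$$\|x^k-p\|\le B\sqrt{\frac{s+4}{k+1}}+\frac1{k+1}\sum_{l<k}(l+1)\varepsilon_l .$$

*In particular, the error is $O(k^{-1/2})$ if $\varepsilon_k=O(k^{-3/2})$.*

*Proof.* Translate so that $p=0$, and define $d^{k,t}$ and $\rho_k$ as in Section 3. The projection inequality gives $\|y^{k,s}\|^2\le\|y^{k,0}\|^2-\rho_k^2$. For $i\in L_t^k$,

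$$\operatorname{dist}(y^{k,s},C_i)\le2\|d^{k,t}\|+\sum_{t'>t}\|d^{k,t'}\|\le\sqrt{s+3}\,\rho_k .$$

By (4.1), $\langle u,y^{k,s}\rangle\le B\sqrt{s+3}\,\rho_k$ and $\|u\|\le B$. Hence $b_k:=(k+1)\|x^k\|$ satisfies

$$\begin{aligned}b_{k+1}^2&\le B^2+2(k+1)B\sqrt{s+3}\,\rho_k+(k+1)^2\big(\|y^{k,0}\|^2-\rho_k^2\big)\\&\le(s+4)B^2+\big(b_k+(k+1)\varepsilon_k\big)^2 .\end{aligned}$$

Since $b_0\le B$, induction gives $b_k\le B\sqrt{(s+4)(k+1)}+\sum_{l<k}(l+1)\varepsilon_l$. □

The choice $\varepsilon_k=(k+1)^{-2}$ used in the experiments of [2] meets the last condition of the theorem.

## 5. Conclusion

We determined the order in $s$ of the worst-case exponent of the selective block-iterative scheme for subspaces, under (1.3) and without inertia or relaxation. It is $1/\log s$ for fixed blocks and $1/s$ for changing blocks. The Halpern term, which serves in [2] to obtain strong convergence, also keeps the exponent at $1/2$ under (4.1). The exact constants in (1.4), and the effect of inertia on the scheme without this term, remain open.

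## References

[1] A. Aleyner, S. Reich, Block-iterative algorithms for solving convex feasibility problems in Hilbert and in Banach spaces, J. Math. Anal. Appl. 343 (2008) 427-435.

[2] N.T.Q. Anh, Selective inertial block-iterative schemes for a class of variational inequalities and applications, East-West J. Math. 25(1) (2024) 61-78.

[3] P.A. Borodin, E. Kopecká, Alternating projections, remotest projections, and greedy approximation, J. Approx. Theory 260 (2020) 105486.

[4] A. Cegielski, R. Zalas, Properties of a class of approximately shrinking operators and their applications, Fixed Point Theory 15(2) (2014) 399-426.

[5] R.A. DeVore, V.N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996) 173-187.

[6] P.R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381-389.

[7] L.K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. 15 (1987) 880-882.

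[8] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, Ann. Statist. 20 (1992) 608-613.

[9] J.M. Klusowski, J.W. Siegel, Sharp convergence rates for matching pursuit, arXiv:2307.07679.

[10] V.I. Kolobov, S. Reich, R. Zalas, Weak, strong, and linear convergence of a double-layer fixed point algorithm, SIAM J. Optim. 27 (2017) 1431-1458.

[11] E. Kopecká, A. Paszkiewicz, Strange products of projections, Israel J. Math. 219 (2017) 271-286.

[12] M.-S. Li, Y.-X. Tan, Bargmann invariants for quantum imaginarity, Phys. Rev. A 111 (2025) 022409.

[13] S. Reich, R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, Numer. Algorithms 94 (2023) 1217-1242.

[14] A.V. Sil'nichenko, Rate of convergence of greedy algorithms, Math. Notes 76 (2004) 582-586.
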